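# Logarithm-free Regret Bounds and the Exponent of the Diameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Auer, Jaksch and Ortner bounded the regret after $T$ steps in an unknown Markov decision process (MDP) with $S$ states, $A$ actions and diameter $D$ by $\tilde O(DS\sqrt{AT})$, and gave a lower bound $\Omega(\sqrt{DSAT})$. We ask which bounds $f(D)\sqrt{SAT}$ on the expected regret are possible, with no additive term and no logarithm of $S$, $A$ or $T$. We give an algorithm that is not told $D$ and achieves $f(D)=O(D\log^2(2D))$ on every MDP of finite diameter, for every $T$.

The exponent of $D$ is optimal: any algorithm that is not told $D$ has $f(D)=\Omega(D)$. The MDPs showing this have a number of states exponential in $D$. For MDPs with $A\ge D^{80}$ we determine the whole trade-off between small and large diameters, up to a factor $O(\log^2(2D))$. On this class, knowing the diameter lowers its exponent from $1$ to $1/2$.

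## 1 Introduction

Let $M$ be an MDP with $S\ge2$ states and $A\ge2$ actions. Playing a state-action pair $x=(s,a)$ yields a random reward in $[0,1]$ with mean $\bar r_x$, and a next state with distribution $p_x$. The *diameter* $D$ is the smallest number such that any state can be reached from any other, by a suitable policy, in expected time at most $D$. We assume $D<\infty$. The optimal average reward $\rho^*$ is then the same from all states, and the *regret* of a learner who receives rewards $r_1,\dots,r_T$ is

$$\Delta:=T\rho^*-\sum_{t=1}^T r_t .$$

The algorithm UCRL2 of Auer, Jaksch and Ortner [3] does not need to know $D$, and its regret bound $\tilde O(DS\sqrt{AT})$ holds for every $T$. That paper conjectures that its lower bound $\Omega(\sqrt{DSAT})$ has the correct exponents, so that a factor $\sqrt S$ and a factor $\sqrt D$ could both be removed.

We keep these two properties of UCRL2 and require the dependence on $S$, $A$ and $T$ to be exactly $\sqrt{SAT}$. We show that this is achievable in expectation, and that the factor $\sqrt D$ then cannot be removed.

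### 1.1 Results

Our algorithm LF-UCRL (Section 2) receives $S$, $A$, $T$ and a parameter $\beta\ge1$. It knows neither the diameter nor the rewards. Throughout, $C$ denotes absolute constants, whose value may change between occurrences, and $\log$ has base 2.

**Theorem 1.** *For every MDP of finite diameter $D$, every initial state and every $T\ge1$, LF-UCRL with $\beta=1$ satisfies*

$$\mathbb E[\Delta]\le C\,D\log^2(2D)\,\sqrt{SAT}.$$

**Theorem 2.** *For every $\beta\ge1$, every MDP with $A\ge D^{80}$, every initial state and every $T\ge1$, LF-UCRL satisfies*

$$\mathbb E[\Delta]\le C\Big(\beta+\frac{D\log^2(2D)}{\beta}\Big)\sqrt{SAT}.$$

Restarting with doubled horizons removes the need to know $T$. The following lower bound holds even if $T$ and the rewards are known.

**Theorem 3.** *Let $A\ge3$ and $S\ge2^{14}$, and let $D_0,D_1$ be integers with*

$$2+2\lceil\log_{A-1}S\rceil\le D_0\le D_1\le \tfrac16D_0\ln S .$$

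*For every $T$ and every algorithm there are an MDP with $S$ states and $A$ actions, and an initial state, such that one of the following holds:*

1. *the diameter is at most $D_0$ and $\mathbb E[\Delta]\ge D_1SA/960$;*
2. *the diameter is at most $D_1$ and $\mathbb E[\Delta]\ge T/8$.*

**Corollary 4.** *Let $f\ge1$ be nondecreasing. Suppose that an algorithm which is not told $D$ has $\mathbb E[\Delta]\le f(D)\sqrt{SAT}$ for all $T$, all initial states and all MDPs with $A\ge D^{80}$. Then for every integer $D\ge4$,*

$$f(4)\,f(D)\ge D/8000 .$$

Thus the exponent of $D$ in Theorem 1 cannot be lowered. For $D\ge4$ and $A\ge D^{80}$, Theorem 2 with $\beta=f(4)$ matches *any* such $f$ up to $O(\log^2(2D))$. When $A\ge D^{80}$, a learner who knows $D$ can take $\beta=\sqrt D$ and obtain $O(\log^2(2D)\sqrt{DSAT})$.

The reason for the lower bound is the following. In a large MDP of small diameter, a few states stay undiscovered for a long time just by chance. A valuable state that really is hard to reach can hide among them. The learner must either keep searching, which is too expensive if the diameter is small, or risk missing this state.

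### 1.2 Relation to Previous Work

For large $T$ and up to logarithms, the conjecture of [3] was confirmed by Zhang and Ji [17], and without prior knowledge by Boone and Zhang [5]. Zamir, Zurek and Chen [15] obtain $\tilde O(\sqrt{\mathrm{sp}\cdot SAT}+\mathrm{sp}^2S^3A)$ without prior knowledge, where $\mathrm{sp}\le D$ is the span of the optimal bias. Corollary 4 is consistent with these bounds, since its MDPs have $\log S=\Omega(D)$.

Logarithms were removed for bandits by Audibert and Bubeck [2]. For $K$ episodes of length $H$, Zamir, Boone, Zurek and Chen [14] prove expected regret $O(\sqrt{H^3SAK}+H^3S^2A\log^2K)$. For policy identification, Wang [13] obtains a start-up cost $\tilde O(D^2SA)$, which is linear in $S$ up to logarithms. We know of no earlier regret bound of the form $f(D)\sqrt{SAT}$ valid for all $S$, $A$ and $T$, for any function $f$.

The closest lower bounds are those of Fruit, Pirotta and Lazaric [6], who allow unreachable states, and of [15], who show that an additive term $\mathrm{sp}^2SA$ is necessary when the span is unknown. The dilemma of when to stop searching comes from these papers. They do not constrain bounds in terms of the diameter. For that, the easy MDP must itself have small diameter, so that every state in it is easy to reach.

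Our upper bound borrows the following ideas:

- bonuses of order $1/N$ after $N$ observations [8];
- fictitious transitions to a best state [12];
- a cap on the optimistic values [4, 7, 15];
- allowing optimism to fail, and averaging the failures over an occupancy measure [14];
- decoupling by fixing the value of one state [1];
- disjoint doubling blocks, with a union bound over their configurations [16];
- symmetrization with a quadratic offset [9].

## 2 The LF-UCRL Algorithm

The algorithm first duplicates every action and treats the two copies as unrelated. This changes neither $D$ nor $\rho^*$. In Sections 2 and 3 and in the appendices, $A$ denotes the doubled number of actions. Put

$$n:=SA,\qquad m:=T/n,\qquad \ell:=\log m .$$

If $m$ is below a sufficiently large absolute constant $m_0$, the algorithm plays arbitrarily. Otherwise it uses

$$B:=\beta\sqrt m,\qquad H:=\frac{B}{5\ell^2},\qquad J:=\begin{cases}10\ell&\text{if }A>m^{10},\\ \log T&\text{otherwise,}\end{cases}\qquad \kappa:=100J .$$

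For a pair $x$ and a *level* $j\in\{0,\dots,\lfloor\log T\rfloor\}$, the *block* $y=(x,j)$ consists of observations number $2^j,\dots,2^{j+1}-1$ of $x$. It is *complete* once all of them have been made. Its empirical reward and transition distribution are $\hat r_y$ and $\hat p_y$. Set

$$w_j:=(1+|j-\ell|)^{-2},\qquad b_j:=B2^{-j}(w_j+2/\ell),\qquad \theta_j:=\min\{1,\kappa2^{-j}\}.$$

We write $pV$ for the mean of a vector $V$ under a distribution $p$, and define

$$Q_yV:=\hat r_y+b_j+(1-\theta_j)\hat p_yV+\theta_j\max V .$$

Let $Q^t_xV$ be the minimum of $1+\max V$ and of $Q_yV$ over the blocks $y$ of $x$ that are complete before step $t$. Let $\mathcal T_tV(s):=\max_aQ^t_{s,a}V$. A number $\rho$ is *feasible* at step $t$ if some vector $V$ satisfies

$$\rho+V\le\mathcal T_tV,\qquad V\le0,\qquad V(s_1)\ge-H,\tag{1}$$

where $s_1$ is the initial state.

> **Input:** $S$, $A$, $T$, $\beta$.
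>
> Phase $0$ consists of the steps $t\le n$, and phase $k\ge1$ of the steps $2^{k-1}n<t\le2^kn$.
>
> **For** each step $t\le T$, in phase $k$, **do**
>
> 1. Let $\bar\rho_t$ be the supremum of the feasible numbers. If $t$ starts the phase, set $c_k:=\bar\rho_t$.
> 2. Let the *target* $\rho_t$ be the largest of the numbers $c_k-\frac1m(5/4)^i$, $i=0,1,\dots$, that is strictly below $\bar\rho_t$.
> 3. Let $V_t$ be the largest solution of (1) for $\rho=\rho_t$.
> 4. Play an action $a_t$ maximizing $Q^t_{s_t,a}V_t$, with a fixed rule for ties.

Figure 1: The LF-UCRL algorithm.

### 2.1 The optimistic values $V_t$

The operator $\mathcal T_t$ is monotone and commutes with adding constants. Hence the pointwise supremum of all solutions of (1) is a solution. So $V_t$ exists, and $\max V_t=0$.

The number $0$ is feasible with $V=0$, and evaluating (1) at a maximizer of $V$ shows $\rho\le1$. Thus $\bar\rho_t\in[0,1]$.

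An *episode* is a maximal interval within a phase on which the target is constant. Since $\mathcal T_t$ is nonincreasing in $t$, so is $\bar\rho_t$, and **$V_t$ is nonincreasing within each episode**.

For the analysis, draw in advance an infinite i.i.d. sequence of observations for every pair, independently across pairs. Let $\mathcal T_\infty\le\mathcal T_t$ and $\bar\rho_\infty$ be defined as above with all blocks complete.

Our bonuses are too small for a union bound over the states, so some states may receive very low values. The next lemma controls them.

**Lemma 5.** *Let $m\ge\max\{m_0,D\}$. For each state $u$ there is a random vector $\chi_u$ with entries in $[0,T]$ and $\chi_u(u)=0$, depending only on the observations of the second copies of the actions, with two properties. First, for every vector $V$,*

$$V\ge V(u)-\chi_u\quad\Longrightarrow\quad \mathcal T_\infty V(s)\ge1+V(u)-\chi_u(s)\ \text{ for all }s\ne u.\tag{2}$$

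*Second, for every state $s$ and every $z\ge0$,*

$$\mathbb P\{\chi_u(s)>20D+z\}\le e^{-5J-z/(10D)}.\tag{3}$$

The proof is in Appendix A. By (2), if $\rho+V\le\mathcal T_tV$, then $\max\{V,V(u)-\chi_u\}$ satisfies the same inequality. Writing $\chi:=\chi_{s_1}$, the maximality of $V_t$ therefore gives

$$-H-\chi\le V_t\le0 .\tag{4}$$

## 3 Analysis of LF-UCRL

### 3.1 Bounding the regret for a given cap

In this subsection and in Appendix B, we allow the algorithm to use any cap $H$ such that

$$m\ge m_0,\qquad \sqrt m\le B\le m,\qquad 100D\le H\le B/(5\ell^2).\tag{5}$$

With $\Lambda:=\log^2(2D)$, we prove

$$\mathbb E[\Delta]\le C\Big(nB+\frac{TD\Lambda}{B}+Hn\ell J+Hn\ell^3m^{1/3}A^{-2/3}\Big).\tag{6}$$

#### 3.1.1 Basic properties

For each state $u$, let $\pi_u$ be a stationary deterministic policy minimizing the expected time to reach $u$ from every state. The optimality equation has a solution $h$ [10]. That is, the *gaps*

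$$g_x:=\rho^*+h(s)-\bar r_x-p_xh,\qquad x=(s,a),$$

are nonnegative and vanish for the actions of some policy $\pi^*$.

In particular, $p_xh\le h(s)+1$. Following $\pi_u$ gives $h(u)\le h(s)+D$, so we may normalize $-D\le h\le0$. Let $x_t:=(s_t,a_t)$, and let $\mathrm{Var}_x$ denote variance under $p_x$. Then

$$\mathbb E[\Delta]\le\mathbb E\sum_tg_{x_t}+D,\qquad \mathrm{Var}_x(h)\le p_xh^2-h(s)^2+2D .\tag{7}$$

The first inequality is a telescoping sum. The second follows from $h(s)^2-(p_xh)^2\le2D$.

For $y=(x,j)$, put

$$\xi_y:=\hat r_y-\bar r_x+(\hat p_y-p_x)h,\qquad \sigma_x^2:=1+2\mathrm{Var}_x(h)\le4D^2.$$

The error $\xi_y$ is an average of $2^j$ independent centered variables, bounded by $2D$ and of variance at most $\sigma_x^2$. Since $e^z\le1+z+z^2$ for $|z|\le1$,

$$\mathbb P\{\pm\xi_y>z\}\le\exp\big(2^j(\lambda^2\sigma_x^2-\lambda z)\big)\qquad\text{for }0<\lambda\le\tfrac1{2D}.\tag{8}$$

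We also need the observation of [3] that

$$\log S\le CD\log A.\tag{9}$$

Indeed, $\pi_u$ reaches $u$ within $2D$ steps with probability at least $1/2$. Uniformly random actions therefore do so with probability at least $A^{-2D}/2$. Summing over $u$ gives $SA^{-2D}/2\le2D+1$.

If $x_t$ has been played before, we say that step $t$ *uses* the latest complete block $y_t$ of $x_t$. A block of level $j$ is used at most $2^{j+1}$ times. By concavity, at most $n\log(m+1)\le2n\ell$ blocks are ever completed. There are at most $2\ell$ phases, with at most $4\ell$ targets each, and hence at most $G:=\lceil8\ell^2\rceil$ episodes.

Finally, let $\underline\rho:=\min\{\rho^*,\bar\rho_\infty\}\in[0,1]$. In phase $k$, Step 2 gives

$$\bar\rho_t-\rho_t\le\tfrac1m+\tfrac14(c_k-\bar\rho_t)\le\tfrac1m+\tfrac14(c_k-\underline\rho).$$

For $k\ge1$, phase $k$ is at most twice as long as phase $k-1$, throughout which $\bar\rho_t\ge c_k$. Summing over the phases yields

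$$2\sum_t(\bar\rho_t-\rho_t)\le3n+\sum_t(\bar\rho_t-\underline\rho).\tag{10}$$

#### 3.1.2 Dealing with failing optimism

The optimal average reward need not be feasible, but the expected shortfall is small.

**Lemma 6.** *Under (5), $\ \mathbb E[\rho^*-\underline\rho]\le C(B/m+D\Lambda/B)$.*

The proof, in Appendix B, averages the estimation errors along the optimal policy started in $s_1$.

#### 3.1.3 Dealing with data-dependent values

The factor $\sqrt S$ in the bound for UCRL2 comes from controlling $(\hat p_y-p_x)V$ for all $V$, separately for each pair. We treat all blocks together and use monotonicity within episodes.

**Lemma 7.** *Let $\mathcal Y$ be a fixed family of sets of blocks, closed under taking subsets. Suppose that each member has at most $d$ blocks, where $d\ge1$, and at most $T$ observations in total. Let $I$ be a random set of steps that use a block, with $\{y_t:t\in I\}\in\mathcal Y$.*

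*Let $F_t$ be random vectors with entries in a fixed interval of length $R$, nonincreasing in $t$ within each episode. Then for every integer $K\ge1$ and every $0<\lambda\le1/R$,*

$$\mathbb E\sum_{t\in I}\Big[(\hat p_{y_t}-p_{x_t})F_t-\lambda\mathrm{Var}_{x_t}(F_t)-\frac{\lambda R^2}{K^2}\Big]_+\le\frac C\lambda\Big(\ln|\mathcal Y|+(d+SGK)\ln\big(2GK(1+T/d)\big)\Big).$$

The proof is in Appendix C. The variance term will be absorbed by a convex potential. Write $\bar z:=\max\{z,-2H\}$, and let $\phi$ be a function on $(-\infty,H]$ with

$$\phi'(z)=1+\frac{\bar z+2H}{3H}\in[1,2].$$

**Lemma 8.** *Let $U\le H$ be a vector, let $z\le H$, and let $\alpha,\alpha'\ge0$. If*

$$z\le p_xU+\frac{\mathrm{Var}_x(\bar U)}{12H}+\alpha-\alpha',$$

*then $\phi(z)\le p_x\phi(U)+2\alpha-\alpha'$.*

*Proof.* Integrating $\phi'$ gives

$$\phi(v)-\phi(v_0)-\phi'(v_0)(v-v_0)\ge(\bar v-\bar v_0)^2/(6H).$$

Taking $v_0=p_xU$ and averaging, we get $p_x\phi(U)\ge\phi(p_xU)+\mathrm{Var}_x(\bar U)/(6H)$. Moreover, $\phi(z)-\phi(p_xU)$ equals $z-p_xU$ times a number in $[1,2]$. It is therefore at most $\mathrm{Var}_x(\bar U)/(6H)+2\alpha-\alpha'$. ∎

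#### 3.1.4 Bounding the regret of a step

Put $U_t:=V_t-h$. By (4), $-H-\chi\le U_t\le H$.

Call level $j$ *light* if $j\le J$ and *heavy* otherwise. Heavy levels exist only if $A>m^{10}$. Let $R_j:=2H$ for light levels and $R_j:=jH$ for heavy levels, and put $U_t^j:=\max\{U_t,-R_j\}$. Then

$$0\le U^j_t-U_t\le(\chi+H-R_j)_+ .$$

Suppose that step $t$ uses $y=(x,j)$. Since $\max V_t=0$ and $U_t^j+h\ge\max\{V_t,-2R_j\}$,

$$\rho_t+V_t(s_t)\le Q_yV_t\le\hat r_y+b_j+\hat p_y(U^j_t+h)+2\theta_jR_j .$$

By the definitions of $g_x$ and $\xi_y$, this gives

$$U_t(s_t)\le p_xU_t+\frac{\mathrm{Var}_x(\bar U_t)}{12H}+e_t+(\rho^*-\rho_t)-g_x,\tag{11}$$

where

$$e_t:=b_j+2\theta_jR_j+p_x(\chi+H-R_j)_++(\xi_y)_++o_t,$$

$$o_t:=\Big[(\hat p_y-p_x)U_t^j-\frac{\mathrm{Var}_x(\bar U_t)}{12H}\Big]_+ .$$

If $x$ is played for the first time, (11) holds with $e_t:=3H+p_x\chi$, because $g_x\le D+1$.

Apply Lemma 8 to (11) with

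$$\alpha=e_t+(\rho^*-\underline\rho)+(\bar\rho_t-\rho_t),\qquad \alpha'=g_{x_t}+(\bar\rho_t-\underline\rho).$$

Summing over $t$ and using (10), we obtain

$$\sum_tg_{x_t}\le\sum_t\big[p_{x_t}\phi(U_t)-\phi(U_t(s_t))\big]+2\sum_te_t+2T(\rho^*-\underline\rho)+3n.\tag{12}$$

The vector $U_t$ is determined before step $t$. In expectation, we may therefore replace $p_{x_t}\phi(U_t)$ by $\phi(U_t(s_{t+1}))$. Over an episode $[t_0,t_1]$ the resulting sum is

$$\phi(U_{t_1}(s_{t_1+1}))-\phi(U_{t_0}(s_{t_0}))+\sum_{t_0<t\le t_1}\big[\phi(U_{t-1}(s_t))-\phi(U_t(s_t))\big].$$

Each coordinate of $U_t$ is nonincreasing there, so this is at most $4\sum_s(2H+\chi(s))$. By (3), $\mathbb E\chi(s)\le21D$. Hence the first sum on the right of (12) has expectation at most $CGSH\le CnB$.

#### 3.1.5 Bounding $\sum_te_t$

*First plays and bonuses.* First plays contribute at most $CnH$ in expectation. Since $\sum_jw_j\le4$ and at most $2n\ell$ blocks are used, the terms $b_j$ contribute at most $16nB$. At most $T2^{-j}$ blocks of level $j$ are used, so the terms $2\theta_jR_j$ contribute at most

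$$4\kappa H\Big(4n\ell+\sum_{j\text{ heavy}}jT2^{-j}\Big)\le CHn\ell J .$$

*Truncation.* For light $j$, (3) gives

$$\mathbb E(\chi(s)+H-R_j)_+\le10De^{-5J}\le4^{-j}.$$

For heavy $j$, the bound $4^{-j}$ follows from (3) and $R_j-H\ge20D+20Dj$. Summing over all blocks, used or not, the expected contribution is at most $n\sum_j2^{j+1}4^{-j}\le4n$.

*The terms $(\xi_y)_+$.* We use $(\xi_y)_+\le\sigma_x^2/B+(\xi_y-\sigma_x^2/B)_+$. By (7), $\mathbb E\sum_t\sigma_{x_t}^2\le7DT$. The Cauchy–Schwarz inequality, and (8) with $\lambda=1/(2B)$, give

$$2^j\,\mathbb E(\xi_y-\sigma_x^2/B)_+\le\min\big\{\sigma_x2^{j/2},\ 2Be^{-2^j\sigma_x^2/(4B^2)}\big\}.$$

Splitting at $2^j=B^2/\sigma_x^2$ shows that the sum over $j$ is at most $CB$. These terms thus contribute at most $C(nB+DT/B)$.

*The terms $o_t$ at light levels.* Here $U_t^j=\bar U_t$. The set of complete blocks is specified by $n$ nonnegative integers with sum at most $d:=2n\ell$. All subsets of all possible such sets form a family with $\ln|\mathcal Y|\le Cn\ell$. Apply Lemma 7 with

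$$R=3H,\qquad\lambda=\frac1{12H},\qquad K=\big\lceil\min\{m,(T/S)^{1/3}\}\big\rceil .$$

The expected contribution is at most

$$CH\big(T/K^2+n\ell^2+SK\ell^3\big)\le C\big(nB+Hn\ell^3m^{1/3}A^{-2/3}\big).$$

*The terms $o_t$ at heavy levels.* Now $A>m^{10}$ and $10\ell<j\le\log T$. We treat each level separately. Let $\mathcal Y$ consist of the sets of at most $d:=T2^{-j}$ blocks of level $j$. Then $\ln|\mathcal Y|\le d\ln(en/d)\le Cdj$. Apply Lemma 7 to $U_t^j$ with

$$R=(j+1)H\le2mj,\qquad\lambda=\frac1{mR^2},\qquad K=1 .$$

The two subtracted terms in that lemma total at most $2/m$ per step. So the expected contribution of all heavy levels is at most

$$2n+C\sum_{j\text{ heavy}}m^3j^3\big(T2^{-j}+SG\big)\le Cn+Cm^3SG\log^4T .$$

By (9), $\log T\le CD\log A\le Cm\log A$. The last term is therefore at most $Cm^8S\log^4A\le Cn$.

These bounds, together with (7), (12) and Lemma 6, prove (6).

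### 3.2 Putting things together: Proofs of Theorems 1 and 2

We show that $\mathbb E[\Delta]\le C(\beta+D\Lambda/\beta)\sqrt{nT}$ whenever $\beta=1$ or $A\ge D^{80}$.

The trivial bound $\Delta\le T=\sqrt m\sqrt{nT}$ suffices if $m<m_0$ or $B>m$. It also suffices if $H<100D$. In that case $\beta\sqrt m<500D\ell^2$, which forces $\ell\le C\log(2D)$ and hence $\sqrt m\le CD\Lambda/\beta$. So assume (5), and note that

$$nB+TD\Lambda/B=(\beta+D\Lambda/\beta)\sqrt{nT}.$$

*Case $A>m^{10}$.* Since $J=10\ell$ and $H=B/(5\ell^2)$, the last two terms of (6) are at most $CnB$, as required.

*Case $A\le m^{10}$.* Now $J=\log T$. By (3) and a union bound, with probability at least $1-1/T$ we have $\chi_u(s)\le20D$ for all $u$ and $s$.

On this event, take any $V\le0$ with $\rho+V\le\mathcal T_tV$. Shift it up so that $\max V=V(u)=0$, and replace it by $\max\{V,-\chi_u\}$. The result satisfies the same inequality, dominates the original vector, and is at least $-20D$. Thus the cap affects neither $\bar\rho_t$ nor $V_t$, and the run coincides with the run using cap $100D$.

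At an additive cost of $1$, we may therefore apply (6) with $H=100D$. By (9), $J\le CD\ell$. The last two terms of (6) are then at most

$$C\big(D^2\ell^2m^{-1/2}+D\ell^3m^{-1/6}\big)\sqrt{nT}.$$

If $\beta=1$, then $D\ell^2\le\sqrt m$ by (5), and the bracket is at most $CD$. If $A\ge D^{80}$, then $D\le m^{1/8}$, and the bracket is at most $C$. This proves both theorems. ∎

## 4 Proof of the Lower Bound

**The MDPs.** Let $k:=\lfloor S/4\rfloor$ states be *hidden*. Arrange the other states in an $(A-1)$-ary tree of depth at most $\lceil\log_{A-1}S\rceil$, whose root is the initial state.

At a tree node, one action leads to the root and one action leads to each child. These moves are deterministic and pay $1/2$. All remaining pairs at tree nodes are *probes* and pay $0$. The number of probes is at least

$$(S-k)(A-2)\ge k+SA/6 .$$

An injection $\sigma$ assigns to each hidden state a probe, its *door*. In the MDP $M_\sigma$, a door leads to its hidden state with probability $q:=2/D_0\le1/2$. In all other cases, a probe leaves the state unchanged. Every action at a hidden state pays $1$ and leads to the root.

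For a hidden state $z$, the MDP $M_{\sigma,z}$ differs from $M_\sigma$ in two ways. The door of $z$ succeeds with probability $2/D_1$, and one action at $z$ stays in $z$.

All these MDPs have the same rewards. Travelling through the root shows that $M_\sigma$ has diameter at most $D_0$ and $M_{\sigma,z}$ has diameter at most $D_1$.

**The regret.** Let $P$ be the number of probes played in $T$ steps. In $M_\sigma$ we have $\rho^*\ge1/2$, and the expected number of steps at hidden states is at most $q\,\mathbb E[P]$. Hence

$$\mathbb E[\Delta]\ge\tfrac12(1-q)\,\mathbb E[P]\ge\tfrac14\mathbb E[P].\tag{13}$$

In $M_{\sigma,z}$ we have $\rho^*=1$, so $\Delta\ge0$. If $z$ is never entered, each reward $1$ directly follows a reward $0$, so $\Delta\ge T/2$.

**Four experiments.** Choose $\sigma$ and $z$ uniformly and independently. Give each hidden state a sequence of independent coins, which decide the successive plays of its door. Consider the following laws.

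- Under $\mathbb P$, all coins succeed with probability $q$. This is $M_\sigma$.
- $\mathbb P_1$ is $\mathbb P$ conditioned on the first $D_1$ coins of $z$ failing.
- $\mathbb P_0$ is like $\mathbb P$, except that all coins of $z$ fail.
- $\mathbb P'$ is the law in $M_{\sigma,z}$.

Put $N:=\lfloor D_1SA/120\rfloor$ and $\mathcal E:=\{P\le N\}$. If $\mathbb P(\mathcal E)<1/2$, then (13) gives $\mathbb E[\Delta]\ge(N+1)/8\ge D_1SA/960$ for some $\sigma$. This is the first alternative of Theorem 3. So assume $\mathbb P(\mathcal E)\ge1/2$.

*From $\mathbb P$ to $\mathbb P_1$.* Let $Z$ be the number of hidden states whose first $D_1$ coins all fail. Under $\mathbb P$, it is binomial with parameters $k$ and

$$\delta:=(1-q)^{D_1}\ge e^{-3D_1/D_0}\ge S^{-1/2}.$$

In particular, $k\delta\ge25$. Under both laws, the run is the same function of $\sigma$, the coins and the learner's randomness. After averaging over $z$, the density of $\mathbb P_1$ with respect to $\mathbb P$ on these variables is $Z/(k\delta)$. Therefore

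$$|\mathbb P_1(\mathcal E)-\mathbb P(\mathcal E)|\le\frac12\,\mathbb E\Big|\frac Z{k\delta}-1\Big|\le\frac1{2\sqrt{k\delta}}\le\frac1{10}.$$

*From $\mathbb P_1$ to $\mathbb P_0$.* Let $X$ count the plays of $\sigma(z)$ among the first $N$ probes. Under $\mathbb P_0$, condition on $z$ and on the other doors. Then $\sigma(z)$ is uniform on at least $SA/6$ probes and is independent of the run. Thus

$$\mathbb E_0[X]\le6N/(SA)\le D_1/20.$$

Couple the two experiments by sharing everything except the coins of $z$. If $X\le D_1$ in the $\mathbb P_0$-run, the runs agree until time $T$ or until probe number $N+1$ has been chosen. They then agree on whether $\mathcal E$ occurs. By Markov's inequality,

$$\mathbb P_0(\mathcal E)\ge\tfrac12-\tfrac1{10}-\tfrac1{20}.$$

*From $\mathbb P_0$ to $\mathbb P'$.* Couple in the same way. The runs agree until a coin of $z$ succeeds. The probability of a success among its first $X$ coins is at most $(2/D_1)\mathbb E_0[X]\le1/10$. Hence

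$$\mathbb P'\{z\text{ is never entered}\}\ge\mathbb P_0(\mathcal E)-\tfrac1{10}\ge\tfrac14 .$$

So $\mathbb E[\Delta]\ge T/8$ in some $M_{\sigma,z}$, which proves Theorem 3. ∎

*Proof of Corollary 4.* Take $D_0=4$, $D_1=D$, an integer $S\ge\max\{2^{14},e^{3D/2},D^{80}\}$, and $A=S+1$. Let

$$T:=\lfloor64f(D)^2SA\rfloor+1\le65f(D)^2SA.$$

Then $T/8>f(D)\sqrt{SAT}$, which excludes the second alternative of Theorem 3. The first alternative gives

$$DSA/960\le f(4)\sqrt{SAT}\le\sqrt{65}\,f(4)f(D)\,SA,$$

and the claim follows. ∎

## 5 Outlook

A factor $\log^2(2D)$ remains between Theorem 1 and Corollary 4. We expect that $O(D\sqrt{SAT})$ is achievable. We have not optimized the exponent $80$ in Theorem 2, and we have not proved that theorem for small action sets. Our upper bounds hold in expectation, and we have not analysed the running time of the algorithm.

## A Proof of Lemma 5

We first record two tools, which are also used in Appendix B.

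*Pinning* (cf. [1]). Let $f$ be the fixed point of a contraction in the maximum norm. Let $f^{s,v}$ be the fixed point after coordinate $s$ of the map is replaced by the constant $v$. Then $f=f^{s,f(s)}$, and contraction in the other coordinates gives

$$\|f^{s,v}-f\|_\infty\le|v-f(s)|.$$

If the observations of a pair enter only coordinate $s$ of the map, then $f^{s,v}$ is independent of them.

*Chernoff's bound.* For $\lambda>0$, put $L_x(f):=\lambda^{-1}\ln(p_xe^{\lambda f})$. This is 1-Lipschitz in the maximum norm. If $f$ is independent of the block $y=(x,j)$, then

$$\mathbb P\{\hat p_yf>L_x(f)+z\}\le e^{-\lambda2^jz}.\tag{14}$$

*Definition of $\chi_u$.* Let $\pi_u$ use second copies. In this appendix a subscript $s$ stands for the pair $(s,\pi_u(s))$, and we drop the subscript $u$. Define $\chi$ by

$$\chi(u)=0,\qquad\chi(s)=1+\max_j\,(1-\theta_j)\hat p_{s,j}\chi\quad(s\ne u).$$

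Since $\theta_j\ge1/T$, this is a contraction, and $0\le\chi\le T$. If $V\ge V(u)-\chi$, then for $s\ne u$ and every $j$,

$$Q_{s,j}V\ge V(u)-(1-\theta_j)\hat p_{s,j}\chi\ge1+V(u)-\chi(s).$$

The same lower bound holds for $1+\max V$. This proves (2).

*A one-step inequality.* Take $\lambda:=1/(10D)$. Call an integer $v\ge D$ *bad at $s$* if, for some $j$,

$$\hat p_{s,j}\chi^{s,v}>L_s(\chi^{s,v})+1+\kappa v2^{-j}.$$

By (14), this has probability at most $e^{-\lambda\kappa v}\sum_je^{-\lambda2^j}\le e^{-\lambda\kappa v}/\lambda$. Hence

$$Y(s):=\sum_{v\text{ bad at }s}e^{\lambda(v+1)}\qquad\text{satisfies}\qquad\mathbb E\,Y(s)\le CD^2e^{-\kappa/10}.$$

Suppose that $\chi(s)\ge D+1$ and that $v:=\lfloor\chi(s)\rfloor$ is not bad at $s$. The maximizing level $j$ in the definition of $\chi(s)$ then has $\theta_j=\kappa2^{-j}<1$ and $\hat p_{s,j}\chi\ge v-1$. By pinning,

$$\chi(s)=1+\hat p_{s,j}\chi-\theta_j\hat p_{s,j}\chi\le1+\big(L_s(\chi)+3+\theta_jv\big)-\theta_j(v-1)\le L_s(\chi)+5.$$

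Thus at every state $s\ne u$, the vector $X:=e^{\lambda\chi}$ satisfies

$$X(s)\le2+Y(s)\qquad\text{or}\qquad X(s)\le e^{5\lambda}p_sX.\tag{15}$$

*Iteration.* Run the true Markov chain $(Z_t)_{t\ge0}$ of $\pi_u$ from $Z_0=s$, independently of the observations. Write $\mathbf E$ for expectation over this chain, and let $\tau$ be its hitting time of $u$. We have

$$\tau^i\le i!\,\#\{0\le t_1\le\dots\le t_i<\tau\},$$

so the Markov property gives $\mathbf E\,\tau^i\le i!\,D^i$. It follows that $\mathbf E\,e^{5\lambda\tau}\le2$ and $\mathbf E\sum_{t<\tau}e^{5\lambda t}\le2D$.

Stop the chain when it first reaches $u$ or a state satisfying the first alternative of (15). The stopped process $e^{5\lambda t}X(Z_t)$ is a submartingale, dominated by $e^{5\lambda\tau}\max X$. Hence

$$X(s)\le4+\mathbf E\sum_{t<\tau}e^{5\lambda t}Y(Z_t).$$

Taking expectations over the observations, and using $D\le m\le2^J$ and $m\ge m_0$, we get

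$$\mathbb E(X(s)-4)_+\le CD^3e^{-10J}\le e^{-5J}.$$

Finally, $\chi(s)>20D+z$ implies $X(s)-4\ge e^{\lambda z}$. Markov's inequality gives (3). ∎

## B Proof of Lemma 6

Let $\pi^*$ use first copies, and let a subscript $s$ stand for $(s,\pi^*(s))$. Put $\omega:=(\chi-20D)_+$, where $\chi=\chi_{s_1}$. This vector is independent of the observations of first copies. By (3), $\mathbb E\,\omega(s)^2\le m^{-2}$.

Fix $\varepsilon\in(0,1]$ and put $\gamma:=1-\varepsilon/H$. Let $W$ be the fixed point of the contraction

$$W(s)=\operatorname{clip}_{[0,H/2]}\ \max_j\big[-\xi_{s,j}+\hat p_{s,j}\omega-b_j+\gamma\hat p_{s,j}W\big].$$

*Step 1: if $W(s_1)\le H/4$, then $\rho^*-\varepsilon$ is feasible for $\mathcal T_\infty$.* Put $V^0:=h-W$ and $v_1:=V^0(s_1)\ge-D-H/4$. Define

$$V(s):=\begin{cases}\max\{V^0(s),\,v_1-\chi(s)\}&\text{if }W(s)<H/2,\\ v_1-\chi(s)&\text{if }W(s)=H/2.\end{cases}$$

Then $V\le0$, $V(s_1)=v_1\ge-H$ and $V\ge v_1-\chi$. In the second case of the definition,

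$$V(s)\ge-21D-H/4-\omega(s)\ge V^0(s)-\omega(s).$$

So $V\ge V^0-\omega$ everywhere.

If $W(s)<H/2$ and $V(s)=V^0(s)$, then for every $j$,

$$Q_{s,j}V\ge\rho^*+h(s)+\xi_{s,j}+b_j-\hat p_{s,j}(W+\omega)\ge\rho^*-\varepsilon+V(s).$$

The same lower bound holds for $1+\max V$. Every other state has $s\ne s_1$ and $V(s)=v_1-\chi(s)$, and is covered by (2).

*Step 2: a bound on $W(s_1)$.* Use $L_s$ with $\lambda:=1/H$. Let $v$ range over the at most $m^2$ multiples of $1/m$ in $[0,H/2]$. Define

$$\begin{aligned}
\zeta_1(s)&:=\max_j\big[-\xi_{s,j}-B2^{-j}(w_j+1/\ell)\big]_+,\\
\zeta_2(s)&:=\max_j\hat p_{s,j}\omega,\\
\zeta_3(s)&:=\max_{j,v}\big[\hat p_{s,j}W^{s,v}-L_s(W^{s,v})-B2^{-j}/\ell\big]_+,
\end{aligned}$$

and $\zeta:=\zeta_1+\zeta_2+\zeta_3+2/m$. By pinning, $W(s)\le\gamma L_s(W)+\zeta(s)$.

Put $X:=e^{W/H}-1$. On $[0,H/2]$ the derivative of $e^{z/H}$ is at most $2/H$, so

$$X(s)\le(1+p_sX)^\gamma-1+2\zeta(s)/H\le\gamma p_sX+2\zeta(s)/H .$$

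Let $P^*$ be the true transition matrix of $\pi^*$, and let $\mu:=(1-\gamma)\sum_{t\ge0}\gamma^t(P^*)^t(s_1,\cdot)$. This is a nonrandom probability vector. Iterating the last inequality gives

$$W(s_1)\le HX(s_1)\le\frac{2H}{\varepsilon}\,\mu\zeta.\tag{16}$$

*Step 3: the size of $\zeta$.* Write $\|\cdot\|_2$ for the $L^2$ norm of a random variable. By (14) and (5),

$$\mathbb E\,\zeta_3(s)^2\le m^2\sum_j2(H2^{-j})^2e^{-5\ell}\le m^{-2}.$$

Next, $\zeta_2(s)\le p_s\omega+\sum_j|(\hat p_{s,j}-p_s)\omega|$. Independence gives

$$\|\zeta_2(s)\|_2\le\Big(1+\sum_j2^{-j/2}\Big)\big(\mathbb E\,p_s\omega^2\big)^{1/2}\le5/m.$$

For $\zeta_1$, write $\sigma:=\sigma_s$ and $z_j:=\sigma2^{-j/2}$. Integrating (8) with $\lambda=\min\{1/(2D),\,2^{-j/2}/\sigma\}$ yields

$$\mathbb E\,\zeta_1(s)^2\le6\sum_jz_j^2e^{-z_jBw_j/\sigma^2}+24\sum_jD^24^{-j}e^{-B/(2D\ell)}.$$

By (5), the second term is at most $m^{-2}$. In the first sum put $i:=\ell-j$. Then $z_j^2=2^i\sigma^2/m$ and $z_jBw_j/\sigma^2\ge2^{i/2}w_j/(2D)$. There are three ranges.

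- The terms with $i\le0$ sum to at most $2\sigma^2/m$.
- For $i\ge C\log(2D)$ we have $2^{i/2}w_j/(2D)\ge i$. These terms sum to at most $C\sigma^2/m$.
- For the remaining $i$ we have $w_j\ge1/(C\Lambda)$. Since the $z_j$ form a geometric sequence, $\sum_jz_j^2e^{-z_j/a}\le Ca^2$ for every $a>0$. These terms sum to at most $C(\Lambda\sigma^2/B)^2$.

Using $\sigma/\sqrt m\le B/m+\sigma^2/B$, we conclude that

$$\|\zeta(s)\|_2\le C\big(B/m+\Lambda\sigma_s^2/B\big).$$

*Step 4: conclusion.* The vector $\mu P^*-\mu$ is $1-\gamma$ times a difference of two probability vectors. Hence (7) gives

$$\sum_s\mu(s)\sigma_s^2\le1+4D+2(1-\gamma)D^2\le7D.$$

By Minkowski's inequality, $\|\mu\zeta\|_2\le\bar\zeta:=C(B/m+D\Lambda/B)$, and this bound does not depend on $\varepsilon$. Step 1 and (16) now show that

$$\mathbb P\{\rho^*-\underline\rho>\varepsilon\}\le\mathbb P\{\mu\zeta>\varepsilon/8\}\le\min\{1,(8\bar\zeta/\varepsilon)^2\}.$$

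Integrating over $\varepsilon\in(0,1]$ gives $\mathbb E[\rho^*-\underline\rho]\le16\bar\zeta$. ∎

## C Proof of Lemma 7

*Rounding.* Shift the interval to $[0,R]$ and put $\eta:=R/K$. For $\vartheta\in[0,1)$, let $F^\vartheta:=\eta\lfloor F/\eta+\vartheta\rfloor$. Then $\int_0^1F^\vartheta\,d\vartheta=F$ and $\mathrm{Var}_x(F^\vartheta)\le2\mathrm{Var}_x(F)+2\eta^2$. So the expression inside the brackets of the lemma is at most

$$\int_0^1\Big[(\hat p_{y_t}-p_{x_t})F_t^\vartheta-\frac\lambda2\mathrm{Var}_{x_t}(F^\vartheta_t)\Big]d\vartheta .$$

For each block, choose a step $t(y)\in I$ that uses it and has the largest summand. Let $Y\in\mathcal Y$ be the set of blocks for which such a step exists and its summand is positive.

By monotonicity within episodes, for every $\vartheta$ the array $(F^\vartheta_{t(y)})_{y\in Y}$ belongs to the finite class $\mathcal F_Y$ of arrays

$$f_y(s)=\eta\,\#\{1\le i\le K:\ \tau_y<\tau_{s,\iota(y),i}\}.$$

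Here $\iota:Y\to\{1,\dots,G\}$ assigns an episode to each block, and the $\tau$'s are arbitrary reals. Since a block of level $j$ is used at most $2^{j+1}$ times, the sum in the lemma is at most $2\max_{Y\in\mathcal Y}M_Y$, where

$$M_Y:=\max_{f\in\mathcal F_Y}\sum_{y=(x,j)\in Y}2^j\Big[(\hat p_y-p_x)f_y-\frac\lambda2\mathrm{Var}_x(f_y)\Big].$$

*Counting.* Fix $Y$ and at most $3T$ points $(y,s)$. Given $\iota$, the values of $f$ at these points are determined by which of at most $3TK$ linear forms are negative. The forms involve at most $d':=\lceil d\rceil+SGK$ variables.

Homogeneous halfspaces in $\mathbb R^{d'}$ have VC dimension $d'$. By Sauer's lemma [11], there are at most $\sum_{i\le d'}\binom{3TK}{i}$ patterns. So $\mathcal F_Y$ has at most

$$\Pi:=G^d\,\big(e(1+3TK/d')\big)^{d'}$$

different restrictions to these points.

*Symmetrization.* For fixed $Y$, the next states $Z_i$ in its blocks are independent, and there are at most $T$ of them. Let $Z_i',Z_i''$ be independent copies of $Z_i$. Write $f_i:=f_y$ if observation $i$ lies in block $y$, and put

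$$\Phi_i(f):=\frac\lambda{12}\Big[f_i(Z_i)-f_i(Z_i')-\frac\lambda4\big(f_i(Z_i')-f_i(Z_i'')\big)^2\Big].$$

Averaging over the copies and applying Jensen's inequality gives

$$\mathbb E\,e^{\lambda M_Y/12}\le\mathbb E\max_{f\in\mathcal F_Y}\exp\sum_i\Phi_i(f).$$

Condition on the multisets $\{Z_i,Z_i',Z_i''\}$. Their orderings are then independent and uniform, and the maximum involves at most $\Pi$ restrictions.

Fix one restriction, and let $\nu_i$ be the conditional mean of $(f_i(Z_i)-f_i(Z_i'))^2$. Since $\lambda R\le1$, we have $|\Phi_i|\le1$ and, conditionally,

$$\mathbb E\,\Phi_i=-\frac{\lambda^2\nu_i}{48},\qquad\mathbb E\,\Phi_i^2\le\frac{\lambda^2}{144}\Big(2+\frac18\Big)\nu_i\le\frac{\lambda^2\nu_i}{48}.$$

Thus $\mathbb E\,e^{\Phi_i}\le1+\mathbb E\,\Phi_i+\mathbb E\,\Phi_i^2\le1$. Bounding the maximum by the sum gives $\mathbb E\,e^{\lambda M_Y/12}\le\Pi$. Therefore

$$\mathbb E\max_{Y\in\mathcal Y}M_Y\le\frac{12}\lambda\ln\big(|\mathcal Y|\,\Pi\big).$$

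Since $\ln\Pi\le C(d+SGK)\ln(2GK(1+T/d))$, the lemma follows. ∎
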